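\documentclass[sigconf,nonacm]{acmart}

\newtheorem{defn}{Definition}
\newtheorem{problem}{Problem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\giv}{\,\|\,}

\begin{document}
\title{From Local to Global Primal Curvature:\\Tight Ratios for Non-Submodular Influence Maximization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The greedy algorithm approximates Influence Maximization within $1-1/e$ when every vertex responds submodularly to its neighbors. Observed responses are often not submodular, and an arbitrarily small violation is known to rule out every constant ratio in the worst case.

We show that the price of non-submodularity is set by the depth of the cascade. If each local response has total primal curvature at most $\Gamma$, then the influence after $T$ rounds has total primal curvature at most $\Gamma^T$, on every directed network. The greedy algorithm therefore achieves $1-\exp(-\Gamma^{-T})$, and we prove that any better constant is NP-hard. Without a deadline, it achieves $(1-1/e)\Gamma^{-D}$, where $D$ is the mean depth of an optimal cascade. We also bound the optimum in terms of simulated cascade statistics, and extend this bound to adaptive seeding.
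\end{abstract}

\maketitle

\section{Introduction}
Influence Maximization asks for $k$ seeds that start the largest cascade in a network \cite{kkt03}. Its theory rests on a local-to-global principle, conjectured by Kempe et al.\ and proved by Mossel \& Roch \cite{mr}: if each vertex responds submodularly to its neighbors, then the expected size of the cascade is submodular in the seeds. The greedy algorithm then has ratio $1-1/e$ \cite{nwf}.

The hypothesis often fails. In online communities, for example, a second friend can matter more than the first \cite{backstrom}. Schoenebeck \& Tao \cite{st} showed that this deviation, however slight, makes the problem hard to approximate within a polynomial factor. Li et al.\ \cite{li} gave an algorithm for nearly submodular responses, but its ratio decays exponentially in the \emph{number} of non-submodular vertices.

Smith \& Thai \cite{smith}, motivated in part by the success of the greedy algorithm on influence problems, proposed to measure non-submodularity by the \emph{total primal curvature}, the factor by which a marginal gain can grow. Their ratios require a bound on this factor for the objective, which is a maximum over exponentially many seed sets. What a diffusion model supplies is the curvature of an individual's response. Does this local quantity control the global one, and what ratio does it allow?

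We answer both questions. Curvature is multiplied once per \emph{round} of diffusion, whatever the size, degrees and cycles of the network, the budget, or the number of non-submodular vertices. No efficient algorithm avoids this loss. Most adoptions observed online occur very close to a seed \cite{goel}, so small depth is a relevant regime.

We first fix the model and review earlier results (Sec.~\ref{sec:prelim}). We then expand marginal influence over paths, derive the ratios, prove their optimality and treat adaptive seeding (Sec.~\ref{sec:ratio}). Open questions follow (Sec.~\ref{sec:conclusion}).

\textbf{Contributions.} For local curvature at most $\Gamma$:
\begin{itemize}
\item A local-to-global theorem: the $T$-round influence has curvature at most $\Gamma^T$ (Theorem~\ref{thm:global}).
\item The exact approximation threshold $1-\exp(-\Gamma^{-T})$ for deadline $T$, attained by the greedy algorithm (Corollary~\ref{cor:deadline} and Theorem~\ref{thm:hard}).
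\item With no deadline, a greedy ratio of $(1-1/e)\Gamma^{-D}$ at mean depth $D$. It improves to the optimal $(1-o(1))\Gamma^{-D}$ as $\Gamma^D$ grows (Theorem~\ref{thm:mean}).
\item A ratio against the optimal adaptive policy when repeated exposures can become more persuasive (Theorem~\ref{thm:adaptive}).
\end{itemize}

\subsection{Background \& Related Work}\label{sec:prelim}
We write $B+u$ for $B\cup\{u\}$ and $g(u\mid B)$ for $g(B+u)-g(B)$.

\subsubsection{The General Threshold Model}
A \emph{network} $f$ on a set $V$ of $n$ vertices gives each $v$ a monotone response $f_v:2^V\to[0,1]$ with $f_v(\emptyset)=0$ \cite{kkt03}. It has an edge $u\to v$ if $f_v$ depends on $u$. The thresholds $\theta_v$ are independent and uniform on $(0,1]$.

Our proofs introduce seeds at different times. A \emph{schedule} $\bS$ is a chain $S_0\subseteq S_1\subseteq\cdots$, where $S_s$ holds the vertices seeded by round $s$. The active sets are $A_{-1}=\emptyset$ and
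\[
A_s=A_{s-1}\cup S_s\cup\{v: f_v(A_{s-1})\ge\theta_v\}.
\]
For fixed thresholds, they grow with the schedule and with the responses. A seed set $S$ is identified with the constant schedule. Its process stops by round $n-1$ at the \emph{closure} of $S$, the least $A\supseteq S$ with $f_v(A)<\theta_v$ for all $v\notin A$.

Put $\sigma_T(S)=\E|A_T|$ and $\sigma=\sigma_n$. The expected size of generation $r$ is $a_r(S)=\sigma_r(S)-\sigma_{r-1}(S)$. The \emph{mean depth} of $S\ne\emptyset$ is $\sum_r r\,a_r(S)/\sigma(S)$.

\begin{theorem}[Mossel \& Roch \cite{mr}]\label{thm:mr}
If every $f_v$ is submodular, then so is $\sigma$.
\end{theorem}

Chen et al.\ \cite{chen18} extended this to higher-order differences on acyclic networks, and Chen \cite{chen26} recently did so on all networks. Those results strengthen the local hypothesis, whereas we weaken it.

\subsubsection{Ratios from Curvature}
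The total primal curvature of \cite{smith} equals $g(u\mid B')/g(u\mid B)$ for $B\subseteq B'$. We bound it without division.

\begin{defn}[Bounded Curvature]
Let $\Gamma\ge1$. A monotone function $g$ has curvature at most $\Gamma$ if
\[
g(u\mid B')\le\Gamma\,g(u\mid B)\quad\text{for all $u$ and all $B\subseteq B'$.}
\]
A network has local curvature at most $\Gamma$ if every $f_v$ has curvature at most $\Gamma$.
\end{defn}

The condition goes back to Lehmann et al.\ \cite{lln}, and $1/\Gamma$ is also called the diminishing-return ratio \cite{kuhnle}. It implies that the \emph{submodularity ratio} of Das \& Kempe \cite{dk} is at least $1/\Gamma$, that is,
\begin{equation}\label{eq:sr}
g(S\cup O)-g(S)\le\Gamma\sum_{o\in O}g(o\mid S).
\end{equation}
Greedy ratios then come from a standard recurrence \cite{nwf,dk,smith}.

\begin{lemma}\label{lem:rec}
If $g_0=0$, $C\ge1$, $Y\ge0$, and $Y\le g_l+kC(g_{l+1}-g_l)$ for all $l<k$, then $g_k\ge(1-e^{-1/C})Y$.
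\end{lemma}
\begin{proof}
Iterate $Y-g_{l+1}\le(1-\frac1{kC})(Y-g_l)$.
\end{proof}

Harshaw et al.\ \cite{harshaw} showed that $1-e^{-1/\Gamma}$ is optimal for arbitrary functions given by a value oracle. That bound does not apply to explicitly given networks.

\subsubsection{Non-Submodular \& Adaptive Diffusion}
Schoenebeck \& Tao \cite{st} study responses $\varphi(j)$ of the number $j$ of active neighbors, with $\varphi(2)>2\varphi(1)$ and non-increasing increments from the second on. For each such $\varphi$ they prove hardness within $n^\tau$ for some $\tau>0$. They ask whether realistic assumptions on the network or the cascade restore tractability. Whenever $\varphi(1)>0$, these responses have curvature $\varphi(2)/\varphi(1)-1$, so our results apply.

Li et al.\ \cite{li} assume $(1-\epsilon)g_v\le f_v\le g_v$ with $g_v$ submodular. They prove polynomial hardness, and a ratio of $(1-1/e)(1-\epsilon)^\ell$ when only $\ell$ vertices are non-submodular. For adaptive seeding, Golovin \& Krause \cite{gk} obtain $1-1/e$ for independent cascades with full feedback, and Fujii \& Sakaue \cite{fs} treat triggering models on bipartite graphs.

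\section{A Ratio for Non-Submodular Influence}\label{sec:ratio}
We study the following problem, assuming that responses can be evaluated in polynomial time.

\begin{problem}[Influence Maximization]
Given a network of local curvature at most $\Gamma$ and a budget $k\le n$, find $k$ seeds maximizing $\sigma_T$ (with deadline $T$) or $\sigma$ (with no deadline).
\end{problem}

\subsection{Construction of the Path Expansion}
An extra seed can change a cascade in many interacting ways. We therefore study a smaller change: seeding a vertex one round earlier. Write $\bS+x@t$ for the schedule that also seeds $x$ in round $t$.

\begin{defn}[Head-Start Gain]
For $t,r\ge0$, let
\begin{align*}
\delta_{t,r}(x\mid\bS)={}&\E|A_{t+r}(\bS+x@t)|\\
&-\E|A_{t+r}(\bS+x@(t+1))|.
\end{align*}
\end{defn}

A seed placed in round $t+T+1$ has no effect on $A_{t+T}$, so
\begin{equation}\label{eq:tele}
\E|A_{t+T}(\bS+x@t)|-\E|A_{t+T}(\bS)|=\sum_{r=0}^T\delta_{t+T-r,r}(x\mid\bS).
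\end{equation}
Suppose that $x$ is seeded after the cascade of a set $S$ has stopped. Let $d_r(x\mid S)$ be the expected number of vertices that become active exactly $r$ rounds later. Delaying $x$ now merely shifts its cascade, so
\begin{equation}\label{eq:late}
\delta_{t,r}(x\mid S)=d_r(x\mid S)\quad\text{for }t\ge n.
\end{equation}
The process ends at the closure of $S+x$, so $\sum_r d_r(x\mid S)=\sigma(x\mid S)$.

To compute $\delta_{t,r}$, we reveal the head start to one vertex at a time. That vertex is either unaffected or gains a head start of exactly one round, and the argument repeats. Ordering the vertices and pinning those already visited is in the spirit of Weitz's self-avoiding walk construction \cite{weitz}.

Fix $\bS$, $x$, $t$ and a total order on $V$. A \emph{path} is any sequence $p=(v_0,\dots,v_j)$ of distinct vertices with $v_0=x$.

\begin{defn}[Scripted Process]
Let $p$ be a path and $U\subseteq V$. Put $U_i=\{w:w<v_{i+1}\}$ for $i<j$, and $U_j=U$. In the process $\Pi(p,U)$, the vertex $v_i$ is invisible before round $t+i$, visible only to $U_i$ in that round, and visible to all afterwards. The active vertices outside $p$ are $B_{-1}=\emptyset$ and
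\[
B_s=B_{s-1}\cup\{w\notin p: w\in S_s\text{ or }f_w(X^w_{s-1})\ge\theta_w\}.
\]
Here the \emph{view} $X^w_s$ of $w\in V$ consists of $B_s$ and the path vertices visible to $w$ in round $s$. Let $Y_i(p)$ be the view of $v_i$ in round $t+i-1$.
\end{defn}

Views grow with $s$ and do not depend on the thresholds of the path vertices. The sets $Y_i(p)$ do not depend on $U$, which first matters in round $t+j$.

\begin{lemma}[Path Expansion]\label{lem:path}
In every network,
\[
\delta_{t,r}(x\mid\bS)=\sum_p\E\Big[\big(1-f_x(Y_0(p))\big)\prod_{i=1}^r f_{v_i}\big(v_{i-1}\mid Y_i(p)\big)\Big],
\]
where $p$ ranges over paths $(v_0,\dots,v_r)$ with $v_i\notin S_{t+i}$ for all $i$.
\end{lemma}
\begin{proof}
Fix the thresholds and let $T=t+r$. For $p=(v_0,\dots,v_j)$ with $j\le r$, let $F_i(p)$ be the condition that $v_i\notin S_{t+i}$ and
\[
f_{v_i}(Y_i(p))<\theta_{v_i}\le f_{v_i}(Y_i(p)+v_{i-1}),
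\]
with the upper bound omitted for $i=0$. Let $I(p)$ indicate that $F_0(p),\dots,F_j(p)$ all hold, and put
\[
G(p)=|B_T(\Pi(p,V))|-|B_T(\Pi(p,\emptyset))|+\mathbf 1[j=r].
\]
If $j=r$, then $U$ cannot affect $B_T$, so $G(p)=1$.

We use one observation twice. Let $v$ be unscripted in a process $Q$. Let $Q'$ be the same process with $v$ scripted to appear to all in round $s+1$. The two have the same views until $v$ appears in one of them. Since views grow, we obtain:
\begin{itemize}
\item[$(*)$] $v$ is inactive in round $s$ of $Q$ if and only if $v\notin S_s$ and $\theta_v>f_v(X^v_{s-1})$, with the view taken in $Q'$. In that case the views of $Q$ and $Q'$ agree through round $s$.
\end{itemize}

\emph{The first vertex.} The processes for $\bS+x@t$ and $\bS+x@(t+1)$ coincide unless $x$ is inactive in round $t$ of the latter. By $(*)$ with $s=t$, this is the condition $F_0((x))$. When it holds, $x$ appears in rounds $t$ and $t+1$ respectively, so the two processes are $\Pi((x),V)$ and $\Pi((x),\emptyset)$. The vertex $x$ itself contributes to their difference in round $T$ only if $r=0$. Hence
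\begin{equation}\label{eq:base}
\delta_{t,r}(x\mid\bS)=\E\big[I((x))\,G((x))\big].
\end{equation}

\emph{Extending a path.} Let $j<r$ and $s=t+j+1$. Growing $U$ from $\emptyset$ to $V$ in increasing order writes $G(p)$ as the sum over $v\in V$ of $|B_T(Q^+)|-|B_T(Q)|$, where
\[
Q=\Pi(p,\{w:w<v\}),\qquad Q^+=\Pi(p,\{w:w\le v\}).
\]
Terms with $v\in p$ vanish. For $v\notin p$, write $pv$ for the extended path. The two scripts differ only in whether $v$ sees $v_j$ in round $s-1$. Their active sets therefore agree in all rounds, unless $v$ is active in round $s$ of $Q^+$ but not of $Q$. By $(*)$ with $Q'=\Pi(pv,\emptyset)$, this happens exactly when $F_{j+1}(pv)$ holds.

Suppose it holds. Then $v$ activates in round $s$ of $Q^+$. It activates in round $s+1$ of $Q$, because its view in round $s$ contains $Y_{j+1}(pv)+v_j$. So $Q$ has the same views as $\Pi(pv,\emptyset)$. In particular $Y_i(p)=Y_i(pv)$ for $i\le j$, and $I(pv)=I(p)$. Likewise, every vertex other than $v$ has the same views in $Q^+$ as in $\Pi(pv,V)$. Finally, $v\in B_T(Q^+)$, and $v\in B_T(Q)$ unless $j+1=r$. The term of $v$ thus equals $G(pv)$.

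If $F_{j+1}(pv)$ fails, both this term and $I(pv)$ are zero. Therefore
\[
I(p)G(p)=\sum_{v\notin p}I(pv)G(pv).
\]
Applying this $r$ times to Eqn.~\eqref{eq:base} gives $\delta_{t,r}(x\mid\bS)=\sum_p\E[I(p)]$, over all paths $(v_0,\dots,v_r)$. The sets $Y_i(p)$ do not depend on $\theta_{v_0},\dots,\theta_{v_r}$. Integrating over these thresholds gives the formula.
\end{proof}

Each term contains exactly $r$ local marginal gains, taken at sets that grow with the schedule. This allows a termwise comparison, even between two networks.

\begin{defn}[Majorant]
A network $f'$ is a $\Gamma$-majorant of $f$ if $f'_v\ge f_v$ and $f'_v(u\mid B')\le\Gamma f_v(u\mid B)$ for all $u$, $v$ and $B\subseteq B'$.
\end{defn}

A network has local curvature at most $\Gamma$ exactly when it is its own $\Gamma$-majorant. We write $\delta'$, $d'$ and $\sigma'$ for the quantities of $f'$.

\begin{lemma}\label{lem:compare}
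If $f'$ is a $\Gamma$-majorant of $f$ and $S_s\subseteq S'_s$ for all $s$, then
$\delta'_{t,r}(x\mid\bS')\le\Gamma^r\delta_{t,r}(x\mid\bS)$.
\end{lemma}
\begin{proof}
Every path in the expansion for $\bS'$ also occurs for $\bS$, and all terms are non-negative. Fix such a path and use the same thresholds in both scripted processes. Induction on $s$ gives $B_s\subseteq B'_s$, hence $Y_i\subseteq Y'_i$. Thus $1-f'_x(Y'_0)\le1-f_x(Y_0)$, and $f'_{v_i}(v_{i-1}\mid Y'_i)\le\Gamma f_{v_i}(v_{i-1}\mid Y_i)$ for $1\le i\le r$.
\end{proof}

\begin{theorem}[Local to Global]\label{thm:global}
In a network of local curvature at most $\Gamma$, for all $x$, $r$, $T$ and $S\subseteq S'$,
\begin{align*}
\sigma_T(x\mid S')&\le\Gamma^T\sigma_T(x\mid S),\\
d_r(x\mid S')&\le\Gamma^r d_r(x\mid S).
\end{align*}
\end{theorem}
\begin{proof}
Apply Lemma~\ref{lem:compare} with $f'=f$, first to each term of Eqn.~\eqref{eq:tele} with $t=0$, and then to Eqn.~\eqref{eq:late}.
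\end{proof}

At $\Gamma=1$ this recovers Theorem~\ref{thm:mr}. If the vertices have different curvatures $\Gamma_v$, the same proof replaces $\Gamma^r$ by the largest product $\Gamma_{v_1}\cdots\Gamma_{v_r}$ along a directed path. Submodular vertices then cost nothing.

The weaker condition \eqref{eq:sr} admits no such theorem. Take two blocks of $M$ vertices, and let the response to $i$ active vertices in one and $j$ in the other be $\min(i+j,2i+1,2j+1)/2M$. Measure gains in units of $1/2M$. If $i=j$, each vertex gains $1$ and a set gains at most its size. Otherwise, each vertex of the lagging block gains at least $1$, and a set gains at most $2$ per such vertex. So the submodularity ratio is at least $1/2$. Now give this response to $M^2$ vertices, and let two seeds each activate one block. In two rounds each seed alone has influence $O(M)$, while together they have at least $M^2$.

\subsection{The Greedy Ratio}
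We state the ratios for exact greedy choices. Polynomially many simulations estimate each influence within $\epsilon/2$ with high probability. This loses at most $\epsilon$ per step, and hence at most $\epsilon$ in the ratio, since the optimum is at least $k$.

\begin{corollary}\label{cor:deadline}
With deadline $T$, the greedy algorithm has ratio at least $1-\exp(-\Gamma^{-T})$.
\end{corollary}
\begin{proof}
By Theorem~\ref{thm:global}, $\sigma_T$ satisfies Eqn.~\eqref{eq:sr} with factor $\Gamma^T$. Apply Lemma~\ref{lem:rec} with $C=\Gamma^T$.
\end{proof}

Without a deadline, the curvature of $\sigma$ can be huge. We instead compare the final influence of our solution with the early rounds of its competitor.

\begin{lemma}\label{lem:master}
For all sets $S,O$ and all $T\ge0$,
\[
\sigma_T(O)\le\sigma(S)+\sum_{o\in O}\sum_{r=0}^T\Gamma^r d_r(o\mid S).
\]
\end{lemma}
\begin{proof}
Let $O=\{o_1,\dots,o_m\}$. Let $\bS^i$ seed $S$ in round $0$ and $o_1,\dots,o_i$ in round $n$, and put $z_i=\E|A_{n+T}(\bS^i)|$. Then $z_0=\sigma(S)$, and $z_m\ge\sigma_T(O)$ by monotonicity. By Eqn.~\eqref{eq:tele}, Lemma~\ref{lem:compare} and Eqn.~\eqref{eq:late},
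\[
z_i-z_{i-1}=\sum_{r=0}^T\delta_{n+T-r,r}(o_i\mid\bS^{i-1})\le\sum_{r=0}^T\Gamma^r d_r(o_i\mid S).\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:mean}
Let $S$ be the greedy solution for $\sigma$. Let $O$ be any non-empty set of at most $k$ seeds, with mean depth $D$. Then
\[
\sigma(S)\ge\Big(1-\frac1e\Big)\sum_r\Gamma^{-r}a_r(O)\ge\Big(1-\frac1e\Big)\Gamma^{-D}\sigma(O).
\]
Moreover, if $\rho=\sigma(S)/\sigma(O)<1$, then $\rho\ge1-\exp(-\Gamma^{-D/(1-\rho)})$.
\end{theorem}
\begin{proof}
Put $\gamma=1/\Gamma$. Let $S^l$ be the first $l$ greedy seeds and $g_l=\sigma(S^l)$. Fix $l<k$, and set $b_T=\max(\sigma_T(O)-g_l,0)$ and $\mu_r=b_r-b_{r-1}$. Then $b_{-1}=0$ and
\[
0\le\mu_r\le a_r(O),\qquad\sum_r\mu_r=\max(\sigma(O)-g_l,0).
\]
Lemma~\ref{lem:master} gives $b_T\le\sum_{o}\sum_{r\le T}\Gamma^r d_r(o\mid S^l)$. If $\Gamma>1$, multiply by $(1-\gamma)\gamma^T$ and sum over $T\ge0$. If $\Gamma=1$, take $T=n$. In both cases,
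\begin{equation}\label{eq:disc}
\sum_r\gamma^r\mu_r\le\sum_{o\in O}\sigma(o\mid S^l)\le k(g_{l+1}-g_l).
\end{equation}
Since $\sum_r(a_r(O)-\mu_r)\le g_l$, the left side is at least $\sum_r\gamma^ra_r(O)-g_l$. Lemma~\ref{lem:rec} with $C=1$ gives the first inequality. The second is Jensen's inequality.

If $\rho<1$, then $\sum_r\mu_r\ge(1-\rho)\sigma(O)$, while $\sum_r r\mu_r\le D\sigma(O)$. By Jensen's inequality, the left side of Eqn.~\eqref{eq:disc} is at least $(\sigma(O)-g_l)\gamma^{D/(1-\rho)}$. Apply Lemma~\ref{lem:rec} with $C=\Gamma^{D/(1-\rho)}$.
\end{proof}

The algorithm needs to know neither $\Gamma$ nor $D$. With $y=\Gamma^{-D}<1$, the last bound shows that $\rho\ge y$ or $\rho\ge1-\exp(-y^{1/(1-y)})$. Thus $\rho\ge(1-o(1))\Gamma^{-D}$ as $\Gamma^D\to\infty$.

We also obtain the kind of estimator that Smith \& Thai require. By Theorem~\ref{thm:global}, the total primal curvature of $x$ between $S$ and any superset is at most $\sum_r\Gamma^rd_r(x\mid S)/\sigma(x\mid S)$. This is the average of $\Gamma^{\mathrm{depth}}$ over the cascade of $x$ after $S$, and no superset has to be examined. Lemma~\ref{lem:master} turns the same statistics into an upper bound on the deadline-$T$ optimum. It can be estimated within $\epsilon$ from $\mathrm{poly}(n,\Gamma^T,1/\epsilon)$ simulations.

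Majorants further cover the model of Li et al., whose responses may have infinite curvature. The mean depth takes the place of the number of non-submodular vertices.

\begin{corollary}\label{cor:almost}
Let $0<\lambda<1$, and let $f$ be any network with $\lambda g_v\le f_v\le g_v$ for a known network $g$ of submodular responses. The greedy solution for $\lambda g$ has ratio at least $(1-1/e)\lambda^D$ in $f$, where $D$ is the mean depth of an optimal set $O$ in $f$.
\end{corollary}
\begin{proof}
Superscripts name the network. Moving the seeds of $O$ one at a time from round $1$ to round $0$ writes $a_r(O)$ as a sum of gains $\delta_{0,r}$. Since $g$ is a $\lambda^{-1}$-majorant of $\lambda g$, Lemma~\ref{lem:compare} gives $a_r^{\lambda g}(O)\ge\lambda^ra_r^g(O)$. The sum $\sum_r\lambda^ra_r=(1-\lambda)\sum_T\lambda^T\sigma_T$ is monotone in the responses, so
\[
\sigma^{\lambda g}(O)\ge\sum_r\lambda^ra_r^g(O)\ge\sum_r\lambda^ra_r^f(O)\ge\lambda^D\sigma^f(O).
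\]
Finally, $\sigma^{\lambda g}$ is submodular and at most $\sigma^f$.
\end{proof}

\subsection{Optimality of the Ratio}
We reduce from Label Cover. An instance is a biregular bipartite graph with sides $U$ and $W$, with a map $\phi_e:[L]\to[R]$ on each edge. A labeling $\ell$ satisfies $e=(u,w)$ if $\phi_e(\ell(u))=\ell(w)$.

\begin{theorem}[\cite{almss,raz}; see \cite{feige} for regularity]
For every $\xi>0$ there are $L,R$ for which it is NP-hard to distinguish instances where some labeling satisfies every edge from those where no labeling satisfies more than a $\xi$ fraction.
\end{theorem}

The reduction follows Feige's for Maximum Coverage \cite{feige}. We add a tree that, at each level, discounts isolated activity by $\Gamma$ relative to coordinated activity.

\begin{theorem}\label{thm:hard}
Fix a rational $\Gamma\ge1$, an integer $T\ge1$ and $\epsilon>0$. For acyclic networks of local curvature at most $\Gamma$ whose directed paths have at most $T$ edges, it is NP-hard to distinguish the following cases:
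\begin{enumerate}
\item some set $O$ of $k$ seeds has $\sigma_T(O)\ge(1-\epsilon)n$;
\item every set $S$ of $k$ seeds has $\sigma(S)\le(1-\exp(-\Gamma^{-T})+\epsilon)n$.
\end{enumerate}
\end{theorem}
\begin{proof}
Put $\gamma=1/\Gamma$ and $\eta=\epsilon/4$. We choose the constants $M$, $q$, $\Lambda$ and $1/\xi$ sufficiently large, in this order.

\emph{The tree.} Let $\psi(0)=0$ and $\psi(j)=(j-1+\gamma)/(M-1+\gamma)$ for $1\le j\le M$. Take a complete $M$-ary tree of height $T$, with $m=M^T$ leaves. A node with $j$ active children activates with probability $\psi(j)$. If all leaves are active, the root activates surely. If exactly one is, the root activates with probability $\beta/m$, where $\beta=(M\psi(1))^T$. Note that $\beta\to\gamma^T$ as $M\to\infty$.

\emph{The network.} The bottom layer is $H=U\times[L]$, with zero responses, and $k=|U|$. Consider the following experiment. Choose $w\in W$ uniformly. For each $(a,i)\in[q]\times[m]$, independently choose a uniform edge $e_{ai}=(u_{ai},w)$ at $w$. Choose a uniform map $z:[R]\to[q]$.

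Each outcome defines a \emph{module} with $q$ trees. Leaves and roots are not vertices of the network, but all other tree nodes are. Leaf $i$ of tree $a$ counts as active if some $(u_{ai},\ell)\in H$ with $z(\phi_{e_{ai}}(\ell))=a$ is active. In place of the roots, the module has $K=\lceil qm/\eta\rceil$ \emph{outputs}, each with response
\[
1-\prod_{a=1}^q\big(1-\psi(j_a)\big),
\]
where $j_a$ counts the active children of root $a$. We include equally many copies of the module of each outcome, so that there are $N\ge|H|/\eta$ modules. The size is polynomial, and each response depends on a constant number of vertices. At most $|H|+Nqm\le2\eta NK$ vertices are not outputs.

\emph{Curvature.} The first increment of $\psi$ is $\gamma$ times each later one. So, as a function of the children, $\psi$ has curvature at most $\Gamma$. A marginal gain of an output is an increment of $\psi$ times a non-negative, non-increasing product, so the same bound holds. Where the children are leaves, a vertex of $H$ activates a fixed set of them. Adding these one at a time and summing the inequalities preserves the bound.

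\emph{Completeness.} If $\ell$ satisfies every edge, seed all $(u,\ell(u))$. In each module, every leaf of tree $z(\ell(w))$ is active. All $NK\ge(1-2\eta)n$ outputs are then active in round $T$.

\emph{Soundness.} Suppose that no labeling satisfies more than a $\xi$ fraction. First let $S\subseteq H$ with $|S|\le k$. We bound the probability $P$ that an output of a random module activates. The lists $S_u=\{\ell:(u,\ell)\in S\}$ have average size at most $1$, and each $u_{ai}$ is uniform in $U$. Empty every list longer than $\Lambda$. This affects the module with probability at most $qm/\Lambda$.

Say that two leaves \emph{collide} if their projected lists $\phi_{e_{ai}}(S_{u_{ai}})$ intersect, and let $\kappa$ be the probability that two given leaves collide. Label each $u$ by a random element of its list. Label each $w$ by projecting a fresh random list element along a random edge at $w$. Use arbitrary labels where a list is empty. In expectation this satisfies at least a $\kappa/\Lambda^2$ fraction of the edges, so $\kappa\le\Lambda^2\xi$.

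Given edges with no collision, the leaves depend on disjoint coordinates of $z$. Giving each leaf its own independent copy of $z$ therefore changes $P$ by at most $(qm\Lambda)^2\xi$. After this change, and conditioned only on $w$, the leaves are independent. Each is active with the same probability $y_w$, and $\E[y_w]\le1/q$.

By Markov's inequality, $y_w>q^{-1/2}$ with probability at most $q^{-1/2}$. Otherwise each root would activate with probability at most
\[
\beta y_w+m^2y_w^2\le\beta'y_w,\qquad\beta'=\beta+m^2q^{-1/2}.
\]
The trees are independent given $w$, so the output then activates with probability at most $1-\max(1-\beta'y_w,0)^q$. This is concave and non-decreasing in $y_w$. By Jensen's inequality,
\[
P\le1-\Big(1-\frac{\beta'}q\Big)^q+q^{-1/2}+\frac{qm}\Lambda+(qm\Lambda)^2\xi.
\]
Our choice of constants makes this at most $1-\exp(-\gamma^T)+\eta$.

For a general $S$, the seeds outside $H$ affect at most $k\le\eta N$ modules. Counting their outputs and all non-outputs as active gives $\sigma(S)\le(1-\exp(-\gamma^T)+4\eta)NK$, and $NK\le n$.
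\end{proof}

Hence, unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no randomized polynomial-time algorithm improves Corollary~\ref{cor:deadline}. Every seed set in these networks has mean depth at most $T$, and $1-\exp(-\Gamma^{-T})\le\Gamma^{-T}$. For integer $D$, Theorem~\ref{thm:mean} is therefore optimal within a factor $e/(e-1)$, and within $1+o(1)$ as $\Gamma^D\to\infty$.

\subsection{The Adaptive Ratio}
A \emph{policy} $\pi$ seeds a vertex, watches the cascade until it stops, and then chooses the next seed. Write $\sigma(\pi)$ for its expected influence. Seeing a vertex resist activation changes the law of its threshold, so we now bound conditional probabilities.

\begin{defn}[Adaptive Local Curvature]
For $f_v(B)<1$, let $\alpha_v(u\mid B)=f_v(u\mid B)/(1-f_v(B))$. A network has adaptive local curvature at most $\Gamma$ if
\[
\alpha_v(u\mid B')\le\Gamma\alpha_v(u\mid B)\quad\text{whenever $B\subseteq B'$ and $f_v(B')<1$.}
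\]
\end{defn}

This implies local curvature at most $\Gamma$. The case $\Gamma=1$ is the decreasing cascade model \cite{kkt05}. In general, an exposure that follows failed ones may be up to $\Gamma$ times as persuasive.

Call $A$ \emph{attainable} if $f_v(A)<1$ for all $v\notin A$. Conditioning on $\theta_v>f_v(A)$ for these vertices gives the \emph{residual network} on $V\setminus A$,
\[
f^A_v(B)=\frac{f_v(A\cup B)-f_v(A)}{1-f_v(A)}.
\]
Let $d_r(x\giv A)$ be the expected size of generation $r$ in $f^A$ from the single seed $x$, or zero if $x\in A$. Put
\[
\Delta(x\giv A)=\sum_rd_r(x\giv A),\qquad c(x\giv A)=\sum_r\Gamma^rd_r(x\giv A).
\]

\begin{lemma}\label{lem:adaptive}
If the adaptive local curvature is at most $\Gamma$ and $A\subseteq A'$ are attainable, then $\Delta(x\giv A')\le c(x\giv A)$.
\end{lemma}
\begin{proof}
Assume $x\notin A'$. On $V\setminus A$, let $g_v(B)=f^{A'}_v(B\setminus A')$ for $v\notin A'$, and $g_v=0$ otherwise. We claim that $f'_v=\max(f^A_v,g_v)$ defines a $\Gamma$-majorant of $f^A$.

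Let $B\subseteq B'$. If $f'_v(B')=1$, then $f'_v(u\mid B')=0$. Otherwise put $\alpha=\alpha_v(u\mid A\cup B)$. For each $h\in\{f^A_v,g_v\}$,
\[
1-h(B'+u)=(1-h(B'))(1-\alpha_h),
\]
where $\alpha_h$ is $\alpha_v(u\mid A\cup B')$, $\alpha_v(u\mid A'\cup B')$ or $0$. In each case $\alpha_h\le\min(1,\Gamma\alpha)$, so the right side is at least $(1-f'_v(B'))(1-\Gamma\alpha)$. Hence
\begin{align*}
f'_v(u\mid B')&\le\Gamma\alpha\,(1-f'_v(B'))\\
&\le\Gamma\alpha\,(1-f^A_v(B))=\Gamma f^A_v(u\mid B),
\end{align*}
as claimed. The influence of $x$ in $g$ is $\Delta(x\giv A')$, and it is no larger than the influence of $x$ in $f'$. By Lemma~\ref{lem:compare} and Eqn.~\eqref{eq:late} with $S=\emptyset$, the latter is at most $c(x\giv A)$.
\end{proof}

The greedy policy seeds a vertex maximizing $\Delta(x\giv A)$ at the current active set $A$. Let $\pi_l$ be its first $l$ steps and $A^l$ the random active set they produce.

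\begin{theorem}\label{thm:adaptive}
Let the adaptive local curvature be at most $\Gamma$. Let $C\ge1$ satisfy
\[
\E\big[\max_xc(x\giv A^l)\big]\le C\,\E\big[\max_x\Delta(x\giv A^l)\big]\quad\text{for all }l<k.
\]
Then $\sigma(\pi_k)\ge(1-e^{-1/C})\sigma(\pi^*)$ for every policy $\pi^*$ with $k$ seeds. If directed paths have at most $T$ edges, one may take $C=\Gamma^T$.
\end{theorem}
\begin{proof}
We may assume that both policies are deterministic. Run $\pi_l$ and $\pi^*$ separately on the same thresholds, and let $x_1,\dots,x_k$ be the seeds of $\pi^*$. Let $Z_j$ be the closure of $A^l\cup\{x_1,\dots,x_j\}$. Then $Z_0=A^l$, and $Z_j$ contains the active set of $\pi^*$ after $j$ seeds.

Condition on the run of $\pi_l$, the first $j-1$ cascades of $\pi^*$, and $Z_{j-1}=Z$. This determines $A^l$ and $x_j$. All the processes involved stay inside $Z$. The conditioning event is thus the intersection of an event about the thresholds in $Z$ with the event that $\theta_v>f_v(Z)$ for all $v\notin Z$. So the conditional expectation of $|Z_j|-|Z_{j-1}|$ is $\Delta(x_j\giv Z)$, which is at most $c(x_j\giv A^l)$ by Lemma~\ref{lem:adaptive}. Summing over $j$,
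\[
\sigma(\pi^*)\le\E|Z_k|\le\sigma(\pi_l)+k\,\E\big[\max_xc(x\giv A^l)\big].
\]
The same conditioning shows that $\sigma(\pi_{l+1})-\sigma(\pi_l)=\E[\max_x\Delta(x\giv A^l)]$, so Lemma~\ref{lem:rec} applies. Finally, a vertex of generation $r$ ends a directed path with $r$ edges. If no path has more than $T$ edges, then $c\le\Gamma^T\Delta$.
\end{proof}

This has the form of the adaptive ratio in \cite{smith}. There the constant is a maximum over all continuations of the observed history. Here it depends only on single-seed cascades from the states that the greedy policy visits.

\section{Conclusion \& Future Work}\label{sec:conclusion}
Total primal curvature passes from individual responses to global influence at a cost of one factor per round. This determines the approximability of Influence Maximization under a deadline, and shows that the unmodified greedy algorithm attains it. Without a deadline, the mean depth of an optimal cascade plays the same role.

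Two gaps remain. At mean depth $D$, our upper and lower bounds differ by a factor of at most $e/(e-1)$, and the exact threshold is unknown. Our adaptive ratio needs the stronger local condition, and we have no matching hardness under that condition.

\begin{thebibliography}{99}
\bibitem{almss} S. Arora, C. Lund, R. Motwani, M. Sudan, and M. Szegedy. Proof verification and the hardness of approximation problems. \emph{J. ACM} 45(3), 1998.
\bibitem{backstrom} L. Backstrom, D. Huttenlocher, J. Kleinberg, and X. Lan. Group formation in large social networks: membership, growth, and evolution. \emph{KDD}, 2006.
\bibitem{chen26} W. Chen. The local-to-global AD-$k$ conjecture is resolved. arXiv:2609.16663, 2026.
\bibitem{chen18} W. Chen, Q. Li, X. Shan, X. Sun, and J. Zhang. Higher order monotonicity and submodularity of influence in social networks: from local to global. arXiv:1803.00666, 2018.
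\bibitem{dk} A. Das and D. Kempe. Submodular meets spectral: greedy algorithms for subset selection, sparse approximation and dictionary selection. \emph{ICML}, 2011.
\bibitem{feige} U. Feige. A threshold of $\ln n$ for approximating set cover. \emph{J. ACM} 45(4), 1998.
\bibitem{fs} K. Fujii and S. Sakaue. Beyond adaptive submodularity: approximation guarantees of greedy policy with adaptive submodularity ratio. \emph{ICML}, 2019.
\bibitem{goel} S. Goel, D. J. Watts, and D. G. Goldstein. The structure of online diffusion networks. \emph{EC}, 2012.
\bibitem{gk} D. Golovin and A. Krause. Adaptive submodularity: theory and applications in active learning and stochastic optimization. \emph{JAIR} 42, 2011.
\bibitem{harshaw} C. Harshaw, M. Feldman, J. Ward, and A. Karbasi. Submodular maximization beyond non-negativity: guarantees, fast algorithms, and applications. \emph{ICML}, 2019.
\bibitem{kkt03} D. Kempe, J. Kleinberg, and \'E. Tardos. Maximizing the spread of influence through a social network. \emph{KDD}, 2003.
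\bibitem{kkt05} D. Kempe, J. Kleinberg, and \'E. Tardos. Influential nodes in a diffusion model for social networks. \emph{ICALP}, 2005.
\bibitem{kuhnle} A. Kuhnle, J. D. Smith, V. G. Crawford, and M. T. Thai. Fast maximization of non-submodular, monotonic functions on the integer lattice. \emph{ICML}, 2018.
\bibitem{lln} B. Lehmann, D. Lehmann, and N. Nisan. Combinatorial auctions with decreasing marginal utilities. \emph{Games Econ. Behav.} 55(2), 2006.
\bibitem{li} Q. Li, W. Chen, X. Sun, and J. Zhang. Influence maximization with $\varepsilon$-almost submodular threshold functions. \emph{NIPS}, 2017.
\bibitem{mr} E. Mossel and S. Roch. Submodularity of influence in social networks: from local to global. \emph{SIAM J. Comput.} 39(6), 2010.
\bibitem{nwf} G. L. Nemhauser, L. A. Wolsey, and M. L. Fisher. An analysis of approximations for maximizing submodular set functions I. \emph{Math. Program.} 14, 1978.
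\bibitem{raz} R. Raz. A parallel repetition theorem. \emph{SIAM J. Comput.} 27(3), 1998.
\bibitem{st} G. Schoenebeck and B. Tao. Beyond worst-case (in)approximability of nonsubmodular influence maximization. arXiv:1710.02827, 2017.
\bibitem{smith} J. D. Smith and M. T. Thai. Deterministic \& adaptive non-submodular maximization via the primal curvature. arXiv:1702.07002, 2017.
\bibitem{weitz} D. Weitz. Counting independent sets up to the tree threshold. \emph{STOC}, 2006.
\end{thebibliography}
\end{document}
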